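# The Exponential Price of Layerwise Equivariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent theorems identify training with data augmentation and training of group convolutional networks. They suggest that nothing is lost by building a symmetry into every layer. We prove that the loss can be exponential. We construct an invariant classification task in dimension $d$ that an unconstrained two-layer network learns in polynomial time by stochastic gradient descent with data augmentation. This holds for ReLU networks and even for a single cosine neuron. Every layerwise equivariant network needs $2^{\Omega(d)}$ neurons to beat random guessing by a constant. The lower bound is unconditional and allows arbitrary depth, hidden representations, tensor products, attention and pointwise nonlinearities. We prove the separation for a gauge group of sign flips and extend it to permutations of graphs. Finally, we show that its rate is optimal. For every compact group, the mean prediction of an augmented two-layer network whose neurons move a distance $R$ is reproduced to fixed accuracy by an equivariant network of size $e^{O(R)}$. Our task requires $e^{\Omega(R)}$.

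## 1 Introduction

A known symmetry can be imposed on each layer of a network, or it can be taught to an unconstrained network through randomly transformed data. Both approaches are used at scale, and experiments disagree about which is preferable [1, 2].

Misof, Kessel and Gerken [3] compared the two with neural tangent kernels. They proved that an infinitely wide augmented MLP has the same mean prediction as a group convolutional neural network (GCNN) throughout training. That GCNN stores one feature per group element. For permutations or gauge transformations this is unaffordable, so practical architectures use much smaller hidden representations. The question behind the comparison is therefore one of cost: *can everything that is learned efficiently with data augmentation also be achieved by an equivariant network of moderate size?*

We show that the answer is no. The task is to decide whether a system of parity constraints on spins is satisfiable. Under gradient descent, neurons of the unconstrained network break the symmetry. Each successful neuron settles on a spin configuration of its own and evaluates the energy of the input there. That energy is not invariant, but its residue modulo four is, and the residue determines the label. An equivariant network cannot make such a choice. It must pass through feature types that vary with the instance, and it has to provide exponentially many of them in advance.

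The paper contains the following results.

- We prove a $2^{\Omega(d)}$ lower bound on the number of feature types of an equivariant network. No increase in depth, channels or ensemble size can compensate (Theorem 1).
- We prove that SGD with augmentation solves the same task in polynomial time from a small Gaussian initialization. A ReLU network does so after training only on inputs with at most four nonzero entries. A single cosine neuron does so also when the training and test distributions coincide (Theorems 2 and 3, Corollary 4).
- We transfer the separation to graphs, where three training examples and random relabeling suffice (Corollary 5).
- We bound the price of equivariance for two-layer networks and all compact groups. The bound is exponential in the distance traveled by the neurons, and our example attains it (Theorem 6).

## 2 Related Work

**Augmentation and equivariance.** Augmented ensembles are equivariant in the mean [4, 5], and [3] identifies this mean in the kernel limit. Stationary points of the two strategies are compared in [6], and their mean-field dynamics in [7]. Advantages of built-in structure are well documented [8, 9]. In particular, there are simple permutation-invariant functions that fully connected networks cannot learn efficiently, under a cryptographic assumption [10]. Our separation goes in the opposite direction.

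**Costs of exact symmetry.** Tahmasebi and Weber [11] prove an exponential gap between exact and approximate symmetrization of a black box by averaging. Their bound does not restrict equivariant architectures. Chen et al. [12] give examples of two-layer ReLU networks whose size must double under layerwise equivariance, and show that a factor $|G|$ always suffices.

Strong lower bounds are known when the group acts by permuting neurons or gates. They cover tensor networks for the alternating group [13], graph networks limited by the Weisfeiler–Leman hierarchy [14, 15], and symmetric circuits [16, 17]. Breaking the symmetry is known to restore expressivity on graphs [18]. These results do not show that an unconstrained network learns the hard function. Deep learning can emulate any efficient learner, but the emulation uses a specially programmed architecture and initialization [19]. We combine a lower bound for arbitrary linear representations with a training guarantee for ordinary two-layer networks.

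**Techniques.** Our instances are Tseitin formulas on expanders, which also underlie the graphs of Cai, Fürer and Immerman [14]. The use of balanced cuts comes from width and degree bounds in proof complexity [20, 21]. Duplicating variables to turn a width bound into a size bound is also a device from that field. Easy inputs are known to help networks learn parities [22]. That neurons with weights of equal magnitude correlate with the full parity was used in [10, 23]. The compression step in Theorem 6 follows the iterative contraction of equivariant features in [24].

## 3 Background

We first define the two classes of models and the task. Throughout, $C$ denotes a sufficiently large absolute constant.

**Equivariant networks.** Let a compact group $G$ act orthogonally on $V_0=\mathbb R^d$. An *equivariant network* has finite-dimensional real representations $V_1,\dots,V_L$ and features $z_\ell\in V_\ell$, with $z_0=x$. Each layer is of one of two kinds.

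- **(Q)** $z_\ell$ is an equivariant polynomial of degree at most two in $(z_0,\dots,z_{\ell-1})$.
- **(P)** $V_\ell=V_{\ell-1}$ is a permutation representation, and $z_\ell=\sigma_\ell(z_{\ell-1})$ entrywise for an arbitrary function $\sigma_\ell:\mathbb R\to\mathbb R$.

The network is *invariant* if $V_L$ is the trivial representation $\mathbb R$. Its *size* is $\sum_{\ell\ge1}\dim V_\ell$.

Type (Q) contains steerable linear maps, biases, skip connections and Clebsch–Gordan products. For finite groups it contains the lifting, convolution and pooling layers of [3]. Gates, norm nonlinearities, layer normalization and softmax attention are short compositions of (Q) and (P). On a finite set of inputs, so is max pooling: exponentiate, sum and round.

**Training with data augmentation.** The unconstrained model is

$$
f(x)=\frac1M\sum_{l=1}^M c_l\,\sigma(\langle w^{l},x\rangle),\tag{1}
$$

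with fixed readout weights $c_l\in\{\pm1\}$. The entries of the $w^l$ start as independent centered Gaussians with standard deviation $\alpha>0$. Each step draws one training example and transforms it by a uniformly random group element. Writing $(x,y)$ for the result, SGD on the hinge loss in mean-field scaling performs the update

$$
w^l\leftarrow w^l-\eta M\,\nabla_{w^l}\max(0,1-yf(x)).\tag{2}
$$

**Spin systems.** Take $n\ge12$ spins and a collection $\mathcal T$ of at least $n$ triples of spins, such that all spins lie in equally many triples. An input $x\in\mathbb R^d$, with $d=n+|\mathcal T|$, lists a field $x_i$ for each spin and a coupling $x_t$ for each triple. For $s\in\{\pm1\}^n$ and a set $A$ of spins, let $s_A=\prod_{i\in A}s_i$. With the index $a$ running over spins and triples, the energy and the action of the gauge group $G=\{\pm1\}^n$ are

$$
H_x(s)=\sum_a x_as_a,\qquad (s\cdot x)_a=s_ax_a .
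$$

We use three kinds of inputs.

1. *One-spin inputs* are $x=\pm2e_i$, with label $y=-1$.
2. *Four-term inputs* have entries $\pm1$ at $i,j,k$ and $t=\{i,j,k\}\in\mathcal T$, and zeros elsewhere. The label is $y=x_ix_jx_kx_t$.
3. *Tseitin instances* have entries $\pm1$ on a Tseitin support $S$, and zeros elsewhere. The label is $y=\prod_{t\in S}x_t$.

A *Tseitin support of length $m$* is a set $S\subseteq\mathcal T$ of $m\ge8$ triples, with $4\mid m$, that contains each spin zero or two times and is connected through shared spins. Let $X_S$ be the set of instances on $S$. Flipping a shared spin flips two couplings, so $X_S$ consists of exactly two orbits. The orbit with $y=1$ contains the instances whose constraints $s_t=x_t$ are simultaneously satisfiable.

All three labels follow one invariant rule:

$$
y(x)=\cos\!\big(\tfrac\pi2H_x(s)\big)\quad\text{for every }s.\tag{3}
$$

For the last two kinds, the number of negative terms in $H_x(s)$ is even exactly when $y=1$, and the total number of terms is divisible by four.

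Let $\mathcal D_{\rm small}$ draw a uniform one-spin input with probability $9/10$ and a uniform four-term input otherwise. This distribution arises by augmenting the examples $2e_i$ and $e_i+e_j+e_k\pm e_t$. For a distribution $\nu$ on Tseitin supports, let $\mathcal D_\nu$ draw $S\sim\nu$ and then a uniform element of $X_S$. It arises by augmenting one instance of each label per support.

## 4 Limits of equivariant networks

### 4.1 Hard instances

There is a constant $h>0$ such that, for all sufficiently large even $m$, some simple 3-regular graph $\Gamma$ on $m$ vertices satisfies

$$
|\partial U|\ge h|U|\quad\text{whenever }|U|\le m/2.\tag{4}
$$

Here $\partial U$ is the set of edges leaving the vertex set $U$ [25]. Fix such a graph with $4\mid m$.

Place two spins, $(e,1)$ and $(e,2)$, on each edge $e$. For each vertex, put into $\mathcal T$ the eight triples that take one spin from each incident edge. Then $n=3m$, $|\mathcal T|=8m$ and $d=11m$.

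A *pattern* $\omega$ selects one spin $(e,\omega_e)$ on each edge. It thereby selects one triple at each vertex, and these triples form a Tseitin support $S(\omega)$. Let $\mathcal D_{\rm hard}$ be the distribution $\mathcal D_\nu$ for a uniformly random pattern.

### 4.2 An exponential lower bound

The irreducible feature types of $G$ are its characters $s\mapsto s_A$. A network that uses few of them learns nothing about the label.

**Theorem 1 (Lower bound for equivariant networks).** *Let $\mathcal A$ be a set of $N$ characters of $G$. The following holds for all but a fraction $N2^{-hm/4}$ of the patterns $\omega$. Every invariant network whose representations $V_1,\dots,V_L$ contain only characters from $\mathcal A$ is constant on $X_{S(\omega)}$.*

*In particular, an invariant network of size $N$, followed by any threshold, has error at least $\frac12(1-N2^{-hm/4})$ on $\mathcal D_{\rm hard}$.*

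*Proof.* See Appendix A.

The proof follows the degree of the features as polynomials in the couplings. A multiplication at most doubles this degree. To reach the label, which has degree $m$, the network must therefore pass through a monomial of intermediate degree. By expansion, that monomial transforms under a character which records $\Omega(m)$ bits of the pattern.

The exceptional patterns depend only on $\mathcal A$. The theorem thus covers every training algorithm, as well as ensemble means and limits of infinitely many channels. It is consistent with the equivalence in [3], because the regular representation contains all $2^n$ characters.

For any single pattern, an equivariant network of size $O(m)$ computes the label by multiplying the couplings one at a time. The obstruction is that an architecture fixes its feature types, and training changes only the maps between them.

## 5 Data augmentation versus equivariance with feature learning

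Theorems 2 and 3 hold for every spin system of Section 3.

### 5.1 Augmenting a ReLU network

**Theorem 2 (Learning with a ReLU network).** *Let $\sigma$ be the ReLU, let the $c_l$ be independent uniform signs, and let $\delta\in(0,1)$. Suppose that*

$$
M\ge Cm^4\log(d/\delta),\qquad \alpha\le\Big(\frac{\delta}{dM}\Big)^{C},\qquad 0<\eta\le\alpha^7 .
$$

*Run (2) on $\mathcal D_{\rm small}$ for $\lceil1/\eta\rceil$ steps. Then, with probability at least $1-\delta$,*

$$
\operatorname{sgn}(f(x)-b)=y(x)\quad\text{for every Tseitin instance of length }m .
$$

*The threshold $b$ depends only on $m$ and $|\mathcal T|$. It may be replaced by the average of $f$ on any two such instances with opposite labels.*

*Proof.* See Appendix B.

The one-spin inputs amplify the initial signs $s_i$ of each neuron with negative readout. The four-term inputs then drive its weight on every triple $t$ to a common multiple of $s_t$. On Tseitin instances, the network consequently averages a function of $H_x(s)$ over random configurations $s$. Polynomially many configurations suffice to detect the residue in (3).

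### 5.2 Augmenting a single neuron

With a periodic activation, neither width nor a threshold is needed. The training data may also contain Tseitin instances in any proportion below one.

**Theorem 3 (Learning with cosine neurons).** *Let $\sigma=\cos$, $c_l=1$ and $M\ge1$. Let $p,\varepsilon,\delta\in(0,1]$, let $\nu$ be arbitrary, and suppose that*

$$
\alpha\le\Big(\frac{p\,\varepsilon\,\delta}{dM}\Big)^{C},\qquad 0<\eta\le\alpha^7 .
$$

*Run (2) on $p\,\mathcal D_{\rm small}+(1-p)\mathcal D_\nu$ for $\lceil 1/(\eta\alpha^{2})\rceil$ steps. Then, with probability at least $1-\delta$, we have $|f(x)-y(x)|\le\varepsilon$ for every input of the three kinds.*

*Proof.* See Appendix B.

Take $M=1$, $p=1/m$, $\varepsilon=1/2$ and $\delta=1/d$, with the largest permitted $\alpha$ and $\eta$. Together with Theorem 1, this gives our main conclusion.

**Corollary 4 (Exponential separation).** *For the spin system of Section 4.1, let $\mathcal D=\frac1m\mathcal D_{\rm small}+(1-\frac1m)\mathcal D_{\rm hard}$.*

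1. *A single neuron trained on $\mathcal D$ by $d^{O(1)}$ steps of augmented SGD has classification error zero with probability at least $1-1/d$.*
2. *Every invariant network of size at most $2^{hd/88}$ has classification error at least $\frac12-o(1)$ on $\mathcal D$.*

### 5.3 Permutations of graphs

The separation carries over to the symmetric group. We consider graphs on $P$ vertices with two edge types and a scalar node feature.

**Corollary 5 (Separation for graphs).** *For $P=70m$ there are three weighted training graphs, a permutation-invariant test distribution and a fixed $S_P$-equivariant network $\Phi$ of size $O(P^6)$ with the following properties.*

1. *Either model of Theorems 2 and 3, placed on top of $\Phi$ and trained on random relabelings of the three graphs, reaches test error zero in polynomial time with probability at least $1-1/P$.*
2. *For an absolute constant $c>0$, every $S_P$-invariant network of size at most $2^{cP}$ has test error at least $\frac12-2^{-\Omega(P)}$.*

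*Proof.* See Appendix C.

The test graphs are of Cai–Fürer–Immerman type. The equivariant competitor may use the same backbone $\Phi$, so the gap comes from a single unconstrained layer.

### 5.4 A matching bound for all compact groups

The ensemble mean of (1) is the expectation of a single neuron, whose weight is its Gaussian initial value plus a displacement. The size of that displacement controls the price of equivariance.

**Theorem 6 (The price of feature learning).** *Let $G\subseteq\mathrm O(d)$ be compact, and let $\mu$ be an invariant probability measure on the unit sphere. Let $\sigma$ be 1-Lipschitz with $|\sigma(0)|\le1$, and put*

$$
F(x)=\mathbb E\big[c\,\sigma(\langle\alpha\xi+\Delta,x\rangle)\big].
$$

*Here $0\le\alpha\le1$, the vector $\xi$ is standard Gaussian, $|c|\le1$ and $\|\Delta\|\le R$. The joint law of $(c,\xi,\Delta)$ is otherwise arbitrary. For every $\varepsilon\in(0,1)$, the group average $\bar F$ is within $\varepsilon$ in $L^2(\mu)$ of an invariant network of size at most*

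$$
C\varepsilon^{-C}e^{CR/\varepsilon}.
$$

*Conversely, for $\varepsilon=1/4$ and arbitrarily large $R$, there are examples that require size $e^{\Omega(R)}$.*

*Proof.* See Appendix D.

The bound depends on neither $d$ nor $G$. The examples for the converse are the successful runs of Theorem 3. Thus, at fixed accuracy, the worst-case price is $e^{\Theta(R)}$, and gradient descent produces functions that attain it.

## 6 Conclusion

Data augmentation can be exponentially more efficient than every layerwise equivariant architecture. The advantage comes from neurons that break the symmetry while their output respects it on the data. For two-layer networks, it is at most exponential in the distance that the neurons move.

Our groups grow with the input dimension, as finite groups must for such a gap [12]. We make no corresponding claim for a single global copy of $\mathrm{SO}(3)$. The lower bound does not cover models that obtain invariance by canonicalizing their input. The learning guarantees use a small initialization and a fixed readout, and their polynomial exponents are large.

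## A Proofs: Limits of equivariant networks

**Proof of Theorem 1.** Identify characters with sets of spins. For a vertex set $U$ of $\Gamma$, let $\partial_\omega U=\{(e,\omega_e):e\in\partial U\}$. Call $\omega$ *covered* if $\partial_\omega U\in\mathcal A$ for some $U$ with $m/4\le|U|\le m/2$.

If $\omega$ is covered, then by (4) some $A\in\mathcal A$ with $|A|\ge hm/4$ consists entirely of selected spins. For a fixed $A$, this happens for a fraction at most $2^{-|A|}$ of the patterns. Hence a fraction at most $N2^{-hm/4}$ is covered.

Fix an uncovered pattern. Identify $X_{S(\omega)}$ with the cube of couplings $J\in\{\pm1\}^m$, indexed by the vertices of $\Gamma$. The monomial $J_U=\prod_{v\in U}J_v$ transforms as

$$
(s\cdot J)_U=s_{\partial_\omega U}\,J_U,
$$

because the spins on edges inside $U$ occur twice.

Let $z=\sum_U\hat z(U)J_U$ be any equivariant map from the cube to some $V_\ell$ with $\ell\ge1$. Comparing coefficients in $z(s\cdot J)=s\cdot z(J)$ gives

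$$
s\cdot\hat z(U)=s_{\partial_\omega U}\,\hat z(U).
$$

Thus $\hat z(U)\ne0$ forces $\partial_\omega U\in\mathcal A$. Since $\omega$ is uncovered, every such map satisfies

$$
\deg z\le m/2\quad\Longrightarrow\quad\deg z<m/4.\tag{5}
$$

We show by induction that all $z_\ell$ have degree below $m/4$ on the cube. The input has degree $1<m/4$. A layer of type (Q) has degree below $m/2$ by the induction hypothesis, so (5) applies.

For a layer of type (P), the entrywise powers $z_{\ell-1}^{\,r}$ are equivariant maps into the permutation representation $V_\ell$. Each is the entrywise product of the preceding power with $z_{\ell-1}$. By (5) and induction on $r$, all have degree below $m/4$. The entries of $z_{\ell-1}$ take finitely many values on the cube, and $\sigma_\ell$ agrees with a polynomial on these values. So $z_\ell$ is a linear combination of the powers and has degree below $m/4$.

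The output is constant on each of the two orbits, so it has the form $b_0+b_1\prod_vJ_v$. The degree bound forces $b_1=0$. The labels are balanced on the cube, so a constant has classification error $1/2$ there. It also has mean squared error at least $1$, which we use in Appendix D. ∎

## B Proofs: Learning with data augmentation

### B.1 Initialization and sampling noise

For Theorem 2, set $p=\varepsilon=1$ and use the convention $\sigma'(0)=0$. For both theorems, define

$$
\gamma=\Big(\frac\delta{6dM}\Big)^2,\qquad q=\frac p{10|\mathcal T|},\qquad \beta=\frac{\alpha}{\sqrt\gamma},\qquad\rho=\beta^{1/4}.
$$

For large $C$, the hypotheses give

$$
\rho\le10^{-4}\,\varepsilon\,q\,\gamma^3,\qquad \alpha\le\rho^4,\qquad\eta\le\rho^{28}.\tag{6}
$$

We measure time by $\tau\in\eta\mathbb N$. For a neuron with readout $c$, we study the iteration

$$
w(\tau+\eta)=w(\tau)+\eta\,c\,y\,\sigma'(\langle w(\tau),x\rangle)\,x.\tag{7}
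$$

It agrees with (2) whenever $yf(x)<1$. For the cosine it always agrees, since $|f|\le1$ and both updates vanish when $|f|=1$. For the ReLU we verify $|f|<1$ below.

Define the drift $D(w)=c\,\mathbb E[y\,\sigma'(\langle w,x\rangle)x]$. Then

$$
w(\tau)=w(0)+\eta\sum_{\tau'<\tau}D(w(\tau'))+Z(\tau),\tag{8}
$$

where $Z$ is a martingale whose coordinate increments have conditional variance at most $4\eta^2$. There are at most $2/(\eta\alpha^2)$ steps. Each coordinate of $Z$ therefore has final variance at most $8\alpha^5\le8\rho^{20}$. By Doob's inequality, its modulus ever exceeds $\rho^9$ with probability at most $8\rho^2$.

For each initial weight, the events $|w_a(0)|>\beta$ and $|w_a(0)|<\gamma\beta$ have probability at most $\sqrt\gamma$ each. By a union bound, with probability at least $1-2\delta/3$, all neurons satisfy

$$
\gamma\beta\le|w_a(0)|\le\beta\ \text{ for all }a,\qquad\max_\tau\|Z(\tau)\|_\infty\le\rho^9<\gamma\beta.\tag{9}
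$$

We work on this event.

For a given neuron, put $s_i=\operatorname{sgn}w_i(0)$ and $v=s\cdot w$. The training distribution is invariant, so $D(s\cdot w)=s\cdot D(w)$. Hence $v$ also satisfies (8) and (9), with noise $s\cdot Z$, and $v_i(0)>0$ for all spins.

### B.2 Proof of Theorem 2

**The drift.** The one-spin inputs contribute $-\frac{0.9c}{n}\operatorname{sgn}v_i$ to $D_i(v)$. For the four-term inputs on a fixed triple, each coordinate of $\mathbb E[y\,\mathbf 1_{\langle v,x\rangle>0}\,x]$ has modulus at most $1/2$. Each spin lies in a fraction $3/n$ of the triples, and $|\mathcal T|\ge n$. Therefore

$$
\Big|D_i+\frac{0.9c}n\operatorname{sgn}v_i\Big|\le\frac{0.15}n,\qquad|D_t|\le\frac{0.05}n.\tag{10}
$$

Up to the final time, which is at most $1+\eta$, all weights are thus bounded by $1.1/n$. So $|f|\le4.4/n<1$ on the training inputs, and (7) agrees with (2).

**Neurons with $c=-1$.** By (8)–(10) and induction over the steps, every $v_i$ stays positive, and

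$$
\frac{0.75\tau}n\le v_i(\tau)\le\frac{1.05\tau}n+2\beta,\qquad|v_t(\tau)|\le\frac{0.05\tau}n+2\beta .
$$

For $\tau>10n\beta$ it follows that $v_i+v_j>v_k+|v_t|$ for every ordering of every triple $t=\{i,j,k\}$. On a four-term input, $\langle v,x\rangle$ is then positive exactly when $x_i+x_j+x_k>0$. Since $yx_t=x_ix_jx_k$, we obtain

$$
D_t=-\frac1{10|\mathcal T|}\,\mathbb E\big[x_ix_jx_k\mathbf 1_{x_i+x_j+x_k>0}\big]=\frac1{40|\mathcal T|}=:\kappa .
$$

By (10), the times $\tau\le10n\beta$ contribute an error $O(\beta)$. At the end of training, therefore, $w_t=\kappa s_t+O(\beta)$.

**Neurons with $c=1$.** Let $B\ge\beta$. Suppose that the drift of a coordinate vanishes or points toward zero whenever its modulus exceeds $B$. Applying (8) from the start of an excursion above $B$ shows that the modulus never exceeds $B+2\eta+2\rho^9\le B+\beta$.

By (10), this applies to $v_i$ with $B=\beta$, so $|v_i|\le2\beta$ throughout. If $|v_t|>6\beta$, the sign of $\langle v,x\rangle$ on the four-term inputs of $t$ depends only on $x_t$. Then $D_t=0$, because $\mathbb E[x_ix_jx_k]=0$. Hence $|v_t|\le7\beta$ throughout.

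**The output.** For every Tseitin instance of length $m$, we conclude that

$$
f(x)=-\frac\kappa M\sum_{l=1}^M\mathbf 1_{c_l=-1}\,\sigma\big(H_x(s^l)\big)+O(m\beta).\tag{11}
$$

The pairs $(c_l,s^l)$ are determined at initialization. Without conditioning on (9), they are independent and uniform.

For uniform $s$, the vector $(x_ts_t)_{t\in S}$ is uniform among the sign vectors with product $y(x)$. With $J$ uniform on $\{\pm1\}^m$, this gives

$$
\mathbb E_s\,\sigma(H_x(s))=\mathbb E\Big[\Big(1+y\prod_tJ_t\Big)\,\sigma\Big(\sum_tJ_t\Big)\Big]=A_m-yB_m ,
$$

where $A_m=\mathbb E\,\sigma(\sum_t J_t)$. Since $r=m/2$ is even,

$$
B_m=-2^{1-m}\sum_{j=0}^{r}(-1)^j\binom mj(r-j)=2^{1-m}\binom{m-2}{r-1}\ge\frac1{3\sqrt m}.
$$

For the second equality, note that the sum is the coefficient of $z^{r-1}$ in $(1-z)^m(1-z)^{-2}$.

The summands in (11) lie in $[0,m]$ and have mean $(A_m-yB_m)/2$. By Hoeffding's inequality, their average deviates by more than $B_m/8$ with probability at most $2e^{-M/(288m^3)}$. There are at most $(2d)^m$ instances, so the assumption on $M$ bounds the total probability of a deviation by $\delta/3$.

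By (6), the error term in (11) is smaller than $\kappa B_m/8$. With $b=-\kappa A_m/2$, we obtain with probability at least $1-\delta$ that all instances satisfy

$$
\Big|f(x)-b-\tfrac12\kappa B_m\,y(x)\Big|<\tfrac14\kappa B_m .
$$

This proves the claim for $b$. The average of $f$ on two instances with opposite labels lies within $\kappa B_m/4$ of $b$, so it is a valid threshold too. ∎

### B.3 Proof of Theorem 3

**The landscape.** The drift is $D=\nabla\Psi$ with $\Psi(v)=\mathbb E[y\cos\langle v,x\rangle]$. For a uniform sign $x_a$, we have $\mathbb E[x_ae^{\mathrm iv_ax_a}]=\mathrm i\sin v_a$. Four-term inputs and Tseitin instances have supports of size divisible by four. With $u_a=\sin v_a$ and $\lambda=18p/(5n)$, it follows that

$$
\Psi(v)=-\frac\lambda4\sum_i\cos2v_i+q\sum_{t=\{i,j,k\}}u_tu_iu_ju_k+(1-p)\,\mathbb E_{S\sim\nu}\prod_{t\in S}u_t.\tag{12}
$$

Note that $q\le\lambda\le1$. For $r=\|v\|_\infty\le1$, differentiating (12) gives

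$$
|\partial_i\Psi-\lambda v_i|\le2r^3,\qquad|\partial_t\Psi|\le r^3,\qquad\partial_t\Psi\ge q\,u_iu_ju_k\cos v_t-r^7.\tag{13}
$$

The last estimate uses $|S|\ge8$.

All inputs satisfy $\|x\|_\infty\|x\|_1\le d$, so $\nabla\Psi$ is $d$-Lipschitz in the maximum norm. Subtract the noise from the iterates and interpolate linearly. From now on, $v(\tau)$ denotes the resulting path. It stays within $\rho^9+2\eta$ of the most recent iterate, so almost everywhere

$$
\|\dot v-\nabla\Psi(v)\|_\infty\le d(\rho^9+2\eta)\le\rho^8.\tag{14}
$$

**Phase 1: the signs align.** Let $\Lambda(\tau)=\beta e^{\lambda\tau}$, and define $\tau_1$ by $\Lambda(\tau_1)=\rho$. Then $\tau_1=3\lambda^{-1}\log(1/\rho)\le\rho^{-2}$. As long as $\tau\le\tau_1$ and $\|v\|_\infty\le2\Lambda$, the estimates (6), (13) and (14) yield

$$
\big|e^{-\lambda\tau}v_i(\tau)-v_i(0)\big|\le\int_0^\tau e^{-\lambda\tau'}(16\Lambda^3+\rho^8)\,d\tau'\le\frac{8\beta\rho^2+\rho^8}\lambda\le\frac{\gamma\beta}2,
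$$

$$
|v_t(\tau)|\le\beta+\frac{8\Lambda^3}{3\lambda}+\rho^6\le\frac32\Lambda .
$$

These bounds imply $\|v\|_\infty\le\frac32\Lambda$. By continuity, they hold on all of $[0,\tau_1]$.

In particular, $v_i\ge\gamma\Lambda/2$, $u_i\ge\gamma\Lambda/4$ and $\cos v_t\ge1/2$. Since $q\gamma^3\ge10^4\rho$, the last estimate in (13) gives

$$
\dot v_t\ge\frac{q\gamma^3}{128}\Lambda^3-128\Lambda^7-\rho^8\ge60\rho\Lambda^3-\rho^8 .
$$

Moreover, $\int_0^{\tau_1}\Lambda^3\,d\tau=(\rho^3-\beta^3)/(3\lambda)\ge\rho^3/6$. Therefore

$$
v_t(\tau_1)\ge-\rho^4+10\rho^4-\rho^6>0,\qquad v_i(\tau_1)\ge\frac{\gamma\rho}2>2\rho^2 .
$$

**Phase 2: the weights converge.** At time $\tau_1$, the path is in the interior of the box

$$
v_i\in[2\rho^2,\pi-2\rho^2],\qquad v_t\in[0,\pi].
$$

In this box all sines are nonnegative, and $u_i\ge\rho^2$. By (12), we can write $\partial_a\Psi=g_a(v)\cos v_a$ with $g_i\ge\lambda\rho^2\ge\rho^7$ and $g_t\ge q\rho^6\ge\rho^7$.

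Put $r_a=|v_a-\pi/2|$. While the path is in the box, (14) gives almost everywhere

$$
\dot r_a\le-\rho^7\sin r_a+\rho^8\le-\tfrac12\rho^7(r_a-2\rho).
$$

Hence

$$
r_a(\tau)-2\rho\le(r_a(\tau_1)-2\rho)\,e^{-\rho^7(\tau-\tau_1)/2}.
$$

Since $r_a(\tau_1)>2\rho$, no $r_a$ exceeds its value at $\tau_1$, and the path never leaves the box. The final time is at least $\alpha^{-2}\ge\rho^{-8}$, so all $r_a$ end below $3\rho$.

Restoring the noise and the signs, the trained neuron satisfies

$$
\big|w_a-\tfrac\pi2s_a\big|\le4\rho\quad\text{for all }a.\tag{15}
$$

Every input has $\|x\|_1\le d$. By (3), we obtain $|\cos\langle w,x\rangle-y(x)|\le4\rho d\le\varepsilon$. Averaging over the neurons finishes the proof. ∎

## C Proofs: Permutations of graphs

**Proof of Corollary 5.** We encode an input $x$ of the system in Section 4.1 as a graph $\mathcal G(x)$. Its vertices are the literals $(i,\pm)$ and the local assignments $(t,\varsigma)$ with $\varsigma\in\{\pm1\}^t$. There are $6m+64m=P$ of them.

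- Edges of the first type join $(i,+)$ to $(i,-)$. Their adjacency matrix is $E$.
- Edges of the second type join $(t,\varsigma)$ to the three literals $(i,\varsigma_i)$, $i\in t$, whenever $\prod_{i\in t}\varsigma_i=x_t$. Their adjacency matrix is $B$.
- The node feature $\phi$ equals $\pm x_i/2$ at $(i,\pm)$ and zero elsewhere.

A test graph is a uniform relabeling of $\mathcal G(x)$ with $x\sim\mathcal D_{\rm hard}$. For one fixed $t=\{i,j,k\}$, the training graphs are $\mathcal G(2e_i)$ and $\mathcal G(e_i+e_j+e_k\pm e_t)$, with weights $9/10$, $1/20$ and $1/20$. All graphs inherit their labels from $x$.

**Lower bound.** The gauge group permutes the vertices by multiplying their signs. The encoding is equivariant for this action. It is also quadratic on our inputs, because the variable entries of $B$ equal $\frac12(x_t^2+x_t\prod_{i\in t}\varsigma_i)$.

An $S_P$-invariant network of size $N$, composed with $\mathcal G$, is thus a gauge-invariant network of size at most $N+3P^2$. Relabeling does not change its output. By Theorem 1, its test error is at least $\frac12\big(1-(N+3P^2)2^{-hm/4}\big)$.

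**Learning.** Consider a second spin system. Its spins are the pairs $a<b$ of vertices, and its triples consist of three disjoint pairs. It satisfies the assumptions of Section 3 and has dimension $O(P^6)$. With $Y_{z,ab}=E_{ab}(B_{za}-B_{zb})$, define

$$
\Phi_{ab}=E_{ab}(\phi_a-\phi_b),\qquad\Phi_{\{ab,\,a'b',\,a''b''\}}=\frac14\sum_zY_{z,ab}\,Y_{z,a'b'}\,Y_{z,a''b''}.
$$

These expressions are antisymmetric in each pair. So $\Phi$ is equivariant when $S_P$ permutes the pairs and flips the spin of every pair whose order it reverses. Three layers of type (Q), of total size $O(P^6)$, compute it.

Order $(i,+)$ before $(i,-)$, and identify spin $i$ with this pair. Each nonzero coupling has four satisfying local assignments, so $\Phi(\mathcal G(x))$ is $x$ padded with zeros. A uniform relabeling sends disjoint pairs to uniformly random disjoint pairs with independent uniform orientations.

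Hence $\Phi$ maps the augmented training data exactly to $\mathcal D_{\rm small}$ of the second system. It maps every test graph to a Tseitin instance of length $m$ with the same label. Theorem 2, and Theorem 3 with $p=1$ and $\varepsilon=1/2$, now apply with $\delta=1/P$. ∎

## D Proofs: A matching bound for all compact groups

**Proof of Theorem 6.** We compress tensor powers equivariantly, and then expand $F$ in tensor powers with controlled coefficients.

**Compression.** Fix $\theta\in(0,1)$ and set $\phi_0=1$. Given an equivariant map $\phi_{k-1}$ of norm at most one on the sphere, let $\Sigma_k$ be the second-moment matrix of $\phi_{k-1}(x)\otimes x$ under $\mu$. It commutes with $G$ and has trace at most one. Its eigenvectors with eigenvalue above $\theta$ therefore span a representation of dimension at most $1/\theta$.

Let $\phi_k(x)$ be the orthogonal projection of $\phi_{k-1}(x)\otimes x$ onto this representation. This is a layer of type (Q). The residual $r_k=\phi_{k-1}\otimes x-\phi_k$ has second-moment matrix at most $\theta I$, and

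$$
x^{\otimes k}-\phi_k(x)=\sum_{j=1}^kr_j(x)\otimes x^{\otimes(k-j)}.
$$

View a tensor $T$ of order $k$ as a matrix whose rows are indexed by its first $j$ factors. Then $|\langle T,r_j\otimes x^{\otimes(k-j)}\rangle|\le\|T^\top r_j\|$. With $\|T\|$ the Frobenius norm, it follows that

$$
\big\|\langle T,x^{\otimes k}-\phi_k(x)\rangle\big\|_{L^2(\mu)}\le k\sqrt\theta\,\|T\|.\tag{16}
$$

**Expansion.** Fix a real Schwartz function $\varphi$ of integral one whose Fourier transform is supported in $[-1,1]$. Let $\tilde\sigma$ be the convolution of $\sigma$ with $\Omega\varphi(\Omega\,\cdot)$. For $\Omega=C/\varepsilon$, we have $\|\tilde\sigma-\sigma\|_\infty\le\varepsilon/4$.

The derivative $\tilde\sigma'$ is bounded by $\|\varphi\|_1$ and has spectrum in $[-\Omega,\Omega]$. Bernstein's inequality gives $\|\tilde\sigma^{(l)}\|_\infty\le C\Omega^{l-1}$ for $l\ge1$. By Taylor's theorem, for some $L=O(\Omega R+\log(2/\varepsilon))$,

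$$
\Big|\tilde\sigma(z+u)-\sum_{l<L}\tilde\sigma^{(l)}(z)\frac{u^l}{l!}\Big|\le\frac{C(\Omega R)^L}{L!}\le\frac\varepsilon4\qquad\text{for }|u|\le R .
$$

Expand $\tilde\sigma^{(l)}(\alpha z)=\sum_kb_{lk}\mathrm{he}_k(z)$ in orthonormal Hermite polynomials. This function and its derivative have Gaussian $L^2$ norm at most $C\Omega^l$. Hence

$$
|b_{lk}|\le C\Omega^l,\qquad\sum_{k\ge K}b_{lk}^2\le C^2\Omega^{2l}/K .
$$

For unit $x$, the variable $\langle\xi,x\rangle$ is standard Gaussian. Dropping all terms with $k\ge K$ therefore changes the expectation by at most $Ce^{\Omega R}/\sqrt K$. This is at most $\varepsilon/4$ for some $K=O(\varepsilon^{-2}e^{2\Omega R})$.

For unit $x$, we have $\mathrm{he}_k(\langle\xi,x\rangle)=\langle h_k(\xi),x^{\otimes k}\rangle$, where $h_k$ is the normalized Hermite tensor. Its coordinates in an orthonormal basis of symmetric tensors are orthonormal random variables. By Bessel's inequality, the tensor

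$$
T_{kl}=\mathbb E\big[c\,h_k(\xi)\otimes\Delta^{\otimes l}\big]
$$

has norm at most $R^l$. We have shown that, on the sphere, $F$ is within $3\varepsilon/4$ of

$$
\sum_{l<L}\sum_{k<K}\frac{b_{lk}}{l!}\,\big\langle T_{kl},x^{\otimes(k+l)}\big\rangle,\qquad\text{where}\quad\sum_{l,k}\frac{|b_{lk}|}{l!}\|T_{kl}\|\le CKe^{\Omega R}.
$$

**The network.** Replace each $x^{\otimes(k+l)}$ by $\phi_{k+l}(x)$. By (16), the additional error is at most $C(K+L)Ke^{\Omega R}\sqrt\theta$. Choose $\theta$ to make this equal to $\varepsilon/4$.

Averaging over $G$ is a contraction of $L^2(\mu)$. It turns $F$ into $\bar F$, and it turns our linear readout of the equivariant features $\phi_j$ into an invariant one. The resulting network has size at most $1+(K+L)/\theta$. This is polynomial in $1/\varepsilon$ and $e^{\Omega R}$, as claimed.

**The converse.** Apply Theorem 3 to the system of Section 4.1 with $M=p=1$ and $\varepsilon=\delta=1/8$. Let $\mu$ be the law of $x/\sqrt m$ for $x\sim\mathcal D_{\rm hard}$, and multiply the weights by $\sqrt m$. The initial standard deviation remains below one.

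Let $c$ be the indicator of the event (9). Let $\Delta$ be the rescaled displacement on this event and zero otherwise. By (9) and (15),

$$
\|\Delta\|\le2\sqrt{md}\le7m=:R .
$$

On the support of $\mu$, both $F$ and $\bar F$ are within $1/4$ of the label. A network of size $N$ within $1/4$ of $\bar F$ in $L^2(\mu)$ thus has mean squared error at most $1/4$. By Appendix A, its mean squared error is at least $1-N2^{-hm/4}$. Therefore $N\ge\frac34\,2^{hR/28}$. ∎
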